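# Robustness Analysis of Pairwise Learning beyond Product Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing robustness bounds for pairwise learning partition the sample space and pay for the number of occupied cells. We prove data-dependent bounds for an arbitrary partition of the space of *pairs*. The cell count is replaced by an effective number of cells, computed from the degrees of the graphs that the cells induce on the training set. On product partitions, the result implies the main theorem of Wu, Wu and Lei (2025), removes its dependence on the partition size, and gives fast rates when the training losses have small variance. The new complexity terms are optimal up to absolute constants for every partition and every distribution. For Lipschitz losses of input differences in dimension $d\ge2$, under a bounded input density, our bound has order $n^{-2/(d+2)}$. In the same setting, the earlier bound can be of order at least $n^{-1/(d+2)}$ for every choice of its partition.

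**Keywords:** Pairwise learning, Algorithmic robustness, U-statistics, Generalization analysis

## 1. Introduction

An algorithm is robust if its loss on a test example is close to its loss on any training example in the same cell of a fixed partition. Xu and Mannor (2012) showed that this property implies generalization, and Bellet and Habrard (2015) carried the idea over to pairs. Wu et al. (2025) made the pairwise bound data-dependent. If a sample of size $n$ occupies $T$ of the $K$ cells, their statistical error has order $\sqrt{T\ln(2K/\delta)/n}$.

These pairwise results compare two pairs one coordinate at a time, which reduces the analysis to a multinomial vector. The reduction has a price. In metric learning, two pairs with nearly equal differences and the same label agreement have nearly equal losses, however far apart their endpoints are. A product partition cannot use this fact. It must cover the input space with $n$ examples, although about $n^2$ differences are available.

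We allow any partition of the pair space. The cell counts are then dependent U-statistics, and their accuracy depends on how the pairs in a cell overlap. Many pairs sharing one example carry less information than the same number of disjoint pairs. We show that the degree sequences of the cells measure this effect correctly. Our contributions are:

1. generalization bounds with explicit constants for every countable partition of the pair space, including one that adapts to the empirical variance (Theorem 2);
2. matching lower bounds for each partition and each distribution (Theorem 6);
3. a polynomial separation from product-partition bounds in metric learning (Propositions 9 and 10).

## 2. Related Work

### 2.1. Related work on algorithmic robustness

Kawaguchi et al. (2022) introduced bounds in terms of occupied cells for pointwise losses, and Wu et al. (2025) build on their multinomial inequalities. Than et al. (2024) replaced the robustness level by local averages while keeping the same statistical term.

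Sharper multinomial inequalities are available. Cohen et al. (2020) proved two-sided empirical bounds in total variation that do not involve the alphabet size. Mourtada (2025, Lemma 4) bounded the squared Hellinger error by $O\big((\sum_k\min\{1,np_k\}+\ln(1/\delta))/n\big)$, where the $p_k$ are the cell probabilities. For product partitions, these results can already be used to remove $\ln K$ and to obtain fast rates. They are the closest predecessors of Lemma 12 and Proposition 14. Both concern histograms of independent observations, whereas we treat histograms of all pairs.

### 2.2. Related work on generalization of pairwise learning

Pairwise learning has also been studied through U-processes (Clémençon et al., 2008), Rademacher complexity (Cao et al., 2016) and stability (Lei et al., 2020). Clémençon et al. showed that the variance of the first-order projection of the loss governs fast rates, an idea we use in Corollary 5. Frees (1994) and Giné and Mason (2007) showed that the density of a function of several observations can be estimated unusually fast. This phenomenon underlies Section 5. Our bounds detect it from the sample, and their validity needs no distributional assumption.

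## 3. Preliminaries

Let $\mathbf s=(z_1,\dots,z_n)$, $n\ge2$, be drawn independently from a distribution $\mu$ on $\mathcal Z=\mathcal X\times\mathcal Y$. An algorithm $\mathcal A$ returns a model $\mathcal A_{\mathbf s}$, which is evaluated by a nonnegative loss $\ell$. All functions are assumed measurable. Write $\ell_{ij}=\ell(\mathcal A_{\mathbf s},z_i,z_j)$ and $M=n(n-1)$. The population and empirical risks of the output are
$$\mathcal L=\mathbb E_{z,z'\sim\mu}\,\ell(\mathcal A_{\mathbf s},z,z'),\qquad \mathcal L_{\rm emp}=\frac1{n^2}\sum_{i\ne j}\ell_{ij}.$$
This is the empirical risk of Wu et al. (2025), who set $\ell(f,z,z)=0$. We need that convention only when working under their hypothesis. The mean and variance of the training losses are
$$U=\frac1M\sum_{i\ne j}\ell_{ij},\qquad V=\frac1M\sum_{i\ne j}(\ell_{ij}-U)^2 .$$
We write $[n]=\{1,\dots,n\}$ and take $0/0=0$.

## 4. Algorithmic Robustness and Generalization

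### 4.1. Robustness

Fix a finite or countable partition $\mathcal B=\{B_k\}$ of $\mathcal Z\times\mathcal Z$, chosen independently of the sample.

**Definition 1 (Robustness).** An algorithm is $(\mathcal B,\epsilon(\cdot))$-robust if, for every $\mathbf s$, all $i\ne j$, and every $(z,z')$ in the cell of $(z_i,z_j)$,
$$|\ell_{ij}-\ell(\mathcal A_{\mathbf s},z,z')|\le\epsilon(\mathbf s).\tag{4.1}$$

The $(K,\epsilon(\cdot))$-robustness used by Wu et al. is a special case. There $\mathcal B=\{C_k\times C_l\}$ for a partition $C_1,\dots,C_K$ of $\mathcal Z$, the loss vanishes on the diagonal, and (4.1) is also required for $i=j$. In that case $T$ denotes the number of sets $C_k$ that contain a training example.

Let $P_k=\mu^{\otimes2}(B_k)$. Cells with $P_k=0$ are almost surely empty, and we discard them. As in Wu et al., the loss scale is
$$\xi=\sup_k a_k,\qquad a_k=\mathbb E_{z,z'}[\ell(\mathcal A_{\mathbf s},z,z')\mid(z,z')\in B_k],$$
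which we assume finite. Each cell defines a weighted graph on the sample, with edge weights and degrees
$$\phi_k(z,z')=\frac{\mathbb I[(z,z')\in B_k]+\mathbb I[(z',z)\in B_k]}2,\qquad \deg_k(i)=\sum_{j\ne i}\phi_k(z_i,z_j).$$
Our complexity measures are
$$J=\frac2M\sum_k\|\deg_k\|_2,\qquad D=\frac1{n-1}\sum_k\frac{\|\deg_k\|_2^2}{\|\deg_k\|_1}.$$
Both can be computed in one pass over the training pairs. We call $D$ the *effective number of cells*. Since $\sum_k\|\deg_k\|_1=M$, Cauchy–Schwarz gives
$$J\le2\sqrt{D/n}.\tag{4.2}$$

**Theorem 2 (Main result).** *Let $\mathcal A$ be $(\mathcal B,\epsilon(\cdot))$-robust and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$:*
$$|\mathcal L-\mathcal L_{\rm emp}|\le\epsilon(\mathbf s)+\xi\left(J+(2+\sqrt2)\sqrt{\frac{\ln(1/\delta)}n}+\frac1n\right),\tag{a}$$
$$|\mathcal L-\mathcal L_{\rm emp}|\le\epsilon(\mathbf s)+2r\sqrt V+\xi\left(2r^2+\frac1n\right),\tag{b}$$
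*where $r=2\sqrt{D/n}+15\sqrt{\ln(2/\delta)/n}$.*

The result to be compared with Theorem 2 is the following.

**Proposition 3 (Wu et al., 2025, Theorem 2).** *For a $(K,\epsilon(\cdot))$-robust algorithm, with probability at least $1-\delta$,*
$$|\mathcal L-\mathcal L_{\rm emp}|\le\epsilon(\mathbf s)+\xi\left((2\sqrt2+2)\sqrt{\frac{T\ln(2K/\delta)}n}+\frac{2T\ln(2K/\delta)}n\right).$$

**Remark 4 (Comparison).** Theorem 2 improves on Proposition 3 in three ways.

First, (a) implies it. Let $n_k$ be the number of examples in $C_k$. For occupied $C_k$ and $C_l$, the ratio $\|\deg\|_2^2/\|\deg\|_1$ of the cell $C_k\times C_l$ equals $(n_k+n_l)/4$ if $k\ne l$, and $n_k-1$ if $k=l$. Summing gives
$$D=1+\frac{(T-1)(n-2)}{2(n-1)}\le\frac{T+1}2\le T .$$
By (4.2) and Cauchy–Schwarz,
$$J+(2+\sqrt2)\sqrt{\frac{\ln(1/\delta)}n}\le4.2\sqrt{\frac{T\ln2+\ln(1/\delta)}n},$$
and $4.2<2\sqrt2+2$. Thus $K$ disappears, and $\ln(1/\delta)$ no longer multiplies $T$.

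Second, (b) replaces $\xi$ in the leading term by the observed standard deviation $\sqrt V$. If the training losses vanish, the statistical error has order $\xi(D+\ln(2/\delta))/n$.

Third, the hypothesis is weaker, and this changes rates. The functions $\|u\|_2$ and $\|u\|_2^2/\|u\|_1$ are subadditive on nonnegative vectors. Hence merging cells never increases $J$ or $D$, even when the merged cells are far apart. Section 5 shows that leaving product partitions can gain a power of $n$.

For product partitions, the variance can be refined further. Let $\bar\ell_i=\frac1{2n}\sum_j(\ell_{ij}+\ell_{ji})$ and $V_1=\frac1n\sum_i(\bar\ell_i-\mathcal L_{\rm emp})^2$.

**Corollary 5.** *For a $(K,\epsilon(\cdot))$-robust algorithm, with probability at least $1-\delta$,*
$$|\mathcal L-\mathcal L_{\rm emp}|\le\epsilon(\mathbf s)+4r_1\sqrt{V_1}+6(\xi+\epsilon(\mathbf s))r_1^2,\qquad r_1=\sqrt{\frac Tn}+6\sqrt{\frac{\ln(2/\delta)}n}.$$

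This gives a fast rate whenever the examples have nearly equal average losses, even if the risk is large.

### 4.2. Optimality

The next result applies to every distribution and partition separately.

**Theorem 6.** *There are absolute constants $c,C>0$ with the following property. For every $\mu$, $\mathcal B$ and $n\ge2$, there are two $(\mathcal B,0)$-robust algorithms with losses in $[0,1]$ such that, for every $\delta\in(0,1)$, each statement below holds with probability at least $1-\delta$.*

*(a) The first satisfies $\mathcal L-\mathcal L_{\rm emp}\ge cJ-C\sqrt{\ln(2/\delta)/n}$.*

*(b) The second satisfies $\mathcal L-\mathcal L_{\rm emp}\ge r_-\sqrt V+r_-^2$, where $r_-=\big(c\sqrt{D/n}-C\sqrt{\ln(2/\delta)/n}\big)_+$.*

**Remark 7.** Up to constants and confidence terms, a bound valid for all robust algorithms therefore cannot replace $J$ or $D$ by a smaller function of the sample, even one that depends on $\mu$.

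The coefficient of $J$ in Theorem 2(a) is also best possible. Take $B_k=C_k\times\mathcal Z$ with $n^3$ equiprobable sets $C_k$. With probability tending to one the examples lie in distinct sets, and then $J=\sqrt{n/(n-1)}$. The first algorithm, constructed in Section 6.3, has gap at least $1-n^{-2}$.

### 4.3. Pseudo-Robustness

Following Bellet and Habrard (2015), we may allow some training pairs to violate (4.1).

**Corollary 8.** *Suppose that (4.1) holds for a fraction $1-\eta(\mathbf s)$ of the $M$ ordered training pairs. With probability at least $1-\delta$,*
$$\mathcal L-\mathcal L_{\rm emp}\le(1-\eta(\mathbf s))\epsilon(\mathbf s)+\xi\left(\eta(\mathbf s)+J+(2+\sqrt2)\sqrt{\frac{\ln(1/\delta)}n}+\frac1n\right).$$

## 5. Applications to Metric Learning

### 5.1. Robust Metric Learning Algorithms

Let $\mathcal X=[0,1)^d$ and suppose that
$$\ell(\mathcal A_{\mathbf s},z,z')=g_{\mathbf s}(x-x',\mathbb I[y=y']),\tag{5.1}$$
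where $g_{\mathbf s}$ is $\Lambda(\mathbf s)$-Lipschitz in its first argument for $\|\cdot\|_\infty$. No other restriction is placed on the model class.

**Example 1 (Mahalanobis distance).** A $1$-Lipschitz margin loss applied to $(x-x')^\top\mathbf M(x-x')$ has this form, with $\Lambda=2\sum_{i,j}|\mathbf M_{ij}|$.

**Example 2 (Nonlinear similarities).** A Lipschitz loss applied to a learned norm of $x-x'$, or to a Lipschitz network with input $x-x'$, also has this form.

Divide $[-1,1)^d$ into half-open cubes of side $1/N$. Let $\mathcal B_N$ classify a pair by the cube containing $x-x'$ and by $\mathbb I[y=y']$. Every algorithm satisfying (5.1) is $(\mathcal B_N,\Lambda(\cdot)/N)$-robust.

### 5.2. Theoretical Comparisons

**Proposition 9.** *If $x$ has a density bounded by $\kappa$, then $\mathcal B_N$ satisfies*
$$\mathbb ED\le2^{d+2}\left(\kappa+N^d/n\right).$$
*Under (5.1), for $d\ge2$ and $N=\lceil n^{2/(d+2)}\rceil$, the right side of Theorem 2(a) is at most $C_{d,\kappa,\delta}(\Lambda(\mathbf s)+\xi)\,n^{-2/(d+2)}$ with probability at least $1-\delta$.*

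The count $N^d$ is thus divided by $n$. No product partition has this effect.

**Proposition 10.** *Suppose that there is one label, that $x$ is uniform on $[0,1)^d$, and that every learned loss is at least $c_0\|x-x'\|_\infty$ for some $c_0>0$. There is $c=c(c_0,d)>0$ such that, with probability tending to one, every partition for which the algorithm is $(K,\epsilon(\cdot))$-robust satisfies*
$$\epsilon(\mathbf s)+\xi\sqrt{T/n}\ge c\,n^{-1/(d+2)},\qquad \epsilon(\mathbf s)+\xi T/n\ge c\,n^{-1/(d+1)}.$$

Both propositions apply, for instance, when the loss is a learned norm that is uniformly equivalent to $\|\cdot\|_\infty$. Theorem 2 then at least doubles the best exponent available from Proposition 3.

It is also polynomially smaller than any product bound of size at least a constant times $\epsilon(\mathbf s)+\xi T/n$. This covers Corollary 5 and the bounds obtained from the multinomial inequalities of Cohen et al. and Mourtada. The comparison is among bounds based on robustness. For norm-bounded Mahalanobis classes, Rademacher analysis uses the parametric structure to give $n^{-1/2}$ (Cao et al., 2016).

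## 6. Proof

We use four standard inequalities (Boucheron et al., 2013, Chapters 3, 5 and 6). Let $Y$ be a bounded function of the sample, and let $Y^{(i)}$ be any bounded function that does not depend on $z_i$.

* **McDiarmid.** If replacing one example changes $Y$ by at most $c$, then $Y\le\mathbb EY+c\sqrt{nt/2}$ with probability at least $1-e^{-t}$.
* **Efron–Stein.** $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y^{(i)})^2$.
* **Modified log-Sobolev.** For $\lambda\in\mathbb R$ and $\varphi(u)=e^u-u-1$,
$$\lambda\mathbb E[Ye^{\lambda Y}]-\mathbb E[e^{\lambda Y}]\ln\mathbb E[e^{\lambda Y}]\le\sum_i\mathbb E\big[e^{\lambda Y}\varphi(-\lambda(Y-Y^{(i)}))\big].$$
* **Khintchine.** For independent uniform signs $\sigma_i$, $\|u\|_2/\sqrt2\le\mathbb E|\sum_i\sigma_iu_i|\le\|u\|_2$.

Let $\hat P_k=\|\deg_k\|_1/M$ be the fraction of ordered training pairs in $B_k$. For a vector $b$, write $Pb=\sum_kP_kb_k$, and similarly for $\hat P$. The total variation distance and Le Cam's divergence are
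$$\tau=\frac12\sum_k|P_k-\hat P_k|,\qquad \Delta=\sum_k\Delta_k,\quad\Delta_k=\frac{(P_k-\hat P_k)^2}{2(P_k+\hat P_k)}.$$
Cauchy–Schwarz gives $\tau^2\le\Delta$.

### 6.1. Proof of Theorem 2

The first lemma holds for any two probability vectors.

**Lemma 11.** *If all $b_k\in[0,H]$, then*
$$|Pb-\hat Pb|\le\min\Big\{H\tau,\ 2\sqrt{\operatorname{Var}_{\hat P}(b)\,\Delta}+2H\Delta\Big\}.$$

**Proof.** Subtracting $H/2$ from $b$ gives the first bound. For the second, put $u_k=b_k-\hat Pb$ and $S^2=\sum_k(P_k+\hat P_k)u_k^2$. Cauchy–Schwarz gives $|Pb-\hat Pb|\le S\sqrt{2\Delta}$. Since $|u_k|\le H$, it also gives
$$S^2=2\operatorname{Var}_{\hat P}(b)+\sum_k(P_k-\hat P_k)u_k^2\le2\operatorname{Var}_{\hat P}(b)+HS\sqrt{2\Delta}.$$
Hence $S\le\sqrt{2\operatorname{Var}_{\hat P}(b)}+H\sqrt{2\Delta}$. ∎

We next control $\tau$. Although $\hat P$ is a statistic of order two, its symmetrization is exactly linear in the random signs.

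**Lemma 12.** *With probability at least $1-\delta$, $\tau\le J+(2+\sqrt2)\sqrt{\ln(1/\delta)/n}$.*

**Proof.** Fix $k$ and omit it. Draw $2n$ independent examples $z_{i,\alpha}$, indexed by $i\in[n]$ and $\alpha=\pm1$. A uniform sign vector $\sigma$ selects the sample $(z_{i,\sigma_i})_i$, with frequency $\hat P^\sigma$ and degrees $\deg^\sigma$. Define
$$\Gamma(i,\alpha)=\sum_{j\ne i}\sum_{\alpha'=\pm1}\phi(z_{i,\alpha},z_{j,\alpha'}).$$
Edges between selected and unselected examples contribute equally to $\sum_i\Gamma(i,\sigma_i)$ and to $\sum_i\Gamma(i,-\sigma_i)$. Therefore
$$M(\hat P^\sigma-\hat P^{-\sigma})=\sum_i\sigma_i\big(\Gamma(i,1)-\Gamma(i,-1)\big).$$
As $\Gamma\ge0$, Khintchine's inequality gives $M\,\mathbb E_\sigma|\hat P^\sigma-\hat P^{-\sigma}|\le\|\Gamma\|_2$.

Extend $\deg^\sigma$ by zero to the unselected examples. Its mean over $\sigma$ is $\Gamma/4$, so $\|\Gamma\|_2\le4\,\mathbb E_\sigma\|\deg^\sigma\|_2$. The selected and unselected samples are independent, so Jensen's inequality yields
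$$\mathbb E|\hat P-P|\le\mathbb E|\hat P^\sigma-\hat P^{-\sigma}|\le\frac4M\mathbb E\|\deg\|_2 .$$
Summing over cells gives $\mathbb E\tau\le\mathbb EJ$.

Replacing $z_i$ changes $\tau$ by at most $2/n$. Deleting the edges at $i$ lowers $\|\deg_k\|_2$ by an amount in $[0,\sqrt2\deg_k(i)]$, and the resulting vector does not depend on $z_i$. Since $\sum_k\deg_k(i)=n-1$, replacing $z_i$ changes $J$ by at most $2\sqrt2/n$. Now apply McDiarmid's inequality to $\tau-J$. ∎

For $\Delta$ we need deviations of order $1/n$. The next lemma is a two-sided version of the entropy argument for weakly self-bounding functions (Maurer, 2006; Boucheron et al., 2013).

**Lemma 13.** *Let $Y\ge0$ be bounded, with $|Y-Y^{(i)}|\le a/2$ and $\sum_i(Y-Y^{(i)})^2\le aY$ for some $a>0$. Put $v=2a/3$. For $t>0$, each of*
$$\sqrt Y\le\sqrt{\mathbb EY}+\sqrt{vt},\qquad\sqrt Y\ge\sqrt{\mathbb EY}-\sqrt{2vt}$$
*holds with probability at least $1-e^{-t}$.*

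**Proof.** We may assume $\mathbb EY>0$. Let $G(\lambda)=\ln\mathbb Ee^{\lambda Y}$ for $|\lambda|<1/v$. Then $|\lambda(Y-Y^{(i)})|\le3/4$, and $\varphi(u)\le2u^2/3$ on this range. The log-Sobolev inequality gives $\lambda G'-G\le v\lambda^2G'$. So $(1-v\lambda)G(\lambda)/\lambda$ is nonincreasing, with limit $\mathbb EY$ at zero. For both signs of $\lambda$ it follows that
$$G(\lambda)\le\frac{\lambda\,\mathbb EY}{1-v\lambda}.$$
By Markov's inequality with $\lambda=\pm\theta/v$ and $\theta\in(0,1)$, each of
$$Y\le\frac{\mathbb EY}{1-\theta}+\frac{vt}\theta,\qquad Y\ge\frac{\mathbb EY}{1+\theta}-\frac{vt}\theta$$
holds with probability at least $1-e^{-t}$.

For the upper tail take $\theta=\sqrt{vt}/(\sqrt{\mathbb EY}+\sqrt{vt})$. The lower tail is trivial unless $\theta=\sqrt{2vt/\mathbb EY}<1$. For that choice it follows from $\frac1{1+\theta}-\frac\theta2\ge(1-\theta)^2$. ∎

We prove the main concentration inequality for kernels of any order $1\le m\le n$. Let $\phi_k:\mathcal Z^m\to[0,1]$ be symmetric with $\sum_k\phi_k=1$, and let $P_k=\mathbb E\phi_k>0$. Give each $m$-subset $e\subseteq[n]$ the weight $\omega_k(e)=\phi_k((z_i)_{i\in e})/\binom nm$, and set
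$$\hat P_k=\sum_e\omega_k(e),\qquad q_k(i)=\sum_{e\ni i}\omega_k(e),\qquad W=\sum_k\frac{\|q_k\|_2^2}{\hat P_k}.$$
For the pair kernels of Section 4, $q_k=2\deg_k/M$, $J=\sum_k\|q_k\|_2$ and $W=4D/n$.

**Proposition 14.** *We have $\mathbb E\Delta\le\mathbb EW$. With probability at least $1-\delta$,*
$$\sqrt\Delta\le\sqrt W+\sqrt{28m^3\ln(2/\delta)/n}.$$

**Proof.** The definitions give $q_k(i)\le\hat P_k$, $\sum_iq_k(i)=m\hat P_k$ and $\sum_kq_k(i)=m/n$. Consequently, for any real numbers $u_k$,
$$\|q_k\|_2\le\sqrt m\,\hat P_k,\qquad\sum_i\Big(\sum_kq_k(i)u_k\Big)^2\le\frac{m^2}n\sum_k\hat P_ku_k^2.\tag{6.1}$$
The first inequality holds for any nonnegative weights, and shows that $W\le m$. The second is Cauchy–Schwarz.

*Step 1: the expectation.* Cauchy–Schwarz gives $(\mathbb E\sqrt{\hat P_k})^2\le2P_k\,\mathbb E[\hat P_k/(\hat P_k+P_k)]$. Hence
$$\mathbb E\Delta_k=P_k-2P_k\,\mathbb E\frac{\hat P_k}{\hat P_k+P_k}\le\operatorname{Var}\sqrt{\hat P_k}.$$
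The quantity $\hat P_k-q_k(i)$ does not depend on $z_i$. By Efron–Stein,
$$\operatorname{Var}\sqrt{\hat P_k}\le\sum_i\mathbb E\Big(\sqrt{\hat P_k}-\sqrt{\hat P_k-q_k(i)}\Big)^2\le\mathbb E\frac{\|q_k\|_2^2}{\hat P_k}.$$
Summing gives $\mathbb E\Delta\le\mathbb EW$.

Define $W^{(i)}$ and $\Delta^{(i)}$ by setting $\omega_k(e)=0$ for all $e\ni i$, without renormalizing. Neither depends on $z_i$.

*Step 2: increments of $W$.* Fix $i$ and a cell with $\hat P_k>0$, and omit $k$. Let $q'$ and $\hat P'=\hat P-q(i)$ be the values after deletion. Apply the first inequality in (6.1) to the remaining weights and to the deleted weights. This gives $\|q'\|_2\le\sqrt m\hat P'$ and $\|q-q'\|_2\le\sqrt m\,q(i)$. Now
$$\frac{\|q\|_2^2}{\hat P}-\frac{\|q'\|_2^2}{\hat P'}=\frac{\|q\|_2^2-\|q'\|_2^2}{\hat P}-\frac{q(i)\|q'\|_2^2}{\hat P\hat P'}.$$
Since $0\le q'\le q$, both fractions on the right lie in $[0,\,2\sqrt m\,q(i)\|q\|_2/\hat P]$. Summing over cells and using (6.1),
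$$|W-W^{(i)}|\le\frac{2m^2}n,\qquad\sum_i(W-W^{(i)})^2\le\frac{4m^3}nW.\tag{6.2}$$

*Step 3: increments of $\Delta$.* For one cell let $F(u)=(u-P)^2/(2(u+P))$ on $u\ge0$. With $\alpha=(u-P)/(u+P)\in[-1,1]$ we have $F'(u)=\alpha(2-\alpha)/2$. Therefore
$$|F'(u)|\le\tfrac32,\qquad uF'(u)^2=\tfrac14(4-3\alpha^2+\alpha^3)F(u)\le F(u).$$
For $0\le w\le u$,
$$0\le F(u-w)-F(u)+wF'(u)=\frac{2P^2w^2}{(u+P)^2(u+P-w)}\le\frac{w^2}{2u}.$$
Thus $\Delta^{(i)}-\Delta=-\sum_kq_k(i)F_k'(\hat P_k)+R_i$, where $0\le R_i\le\frac12\sum_kq_k(i)^2/\hat P_k$. In particular, $R_i\le m/(2n)$ and $\sum_iR_i\le W/2$. Using $|F'|\le3/2$ for the first bound below and (6.1) for the second,
$$|\Delta-\Delta^{(i)}|\le\frac{3m}{2n},\qquad\Big(\sum_i(\Delta-\Delta^{(i)})^2\Big)^{1/2}\le m\sqrt{\frac\Delta n}+\frac12\sqrt{\frac{mW}n}.\tag{6.3}$$

*Step 4: concentration.* Because (6.3) involves $W$, we work with $Y=\Delta+W/4$ and $Y^{(i)}=\Delta^{(i)}+W^{(i)}/4$. By (6.2) and (6.3), $|Y-Y^{(i)}|\le2m^2/n$ and
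$$\sum_i(Y-Y^{(i)})^2\le\frac1n\Big(m\sqrt\Delta+\sqrt m(1+m)\sqrt{W/4}\Big)^2\le\frac{m^2+m(1+m)^2}nY\le\frac{5m^3}nY.$$
Lemma 13 therefore applies to both $Y$ and $W$, with $v=10m^3/(3n)$.

Let $t=\ln(2/\delta)$. Combine the upper tail of $Y$, the inequality $\mathbb EY\le\frac54\mathbb EW$, and the lower tail of $W$. With probability at least $1-\delta$,
$$\sqrt Y\le\sqrt{5W/4}+\gamma,\qquad\gamma=(1+\sqrt{5/2})\sqrt{vt}.$$
Squaring and subtracting $W/4$ gives $\Delta\le(\sqrt W+\sqrt{5/4}\,\gamma)^2$. Finally, $\frac54\gamma^2\le28m^3t/n$. ∎

**Proof of Theorem 2.** For an occupied cell, let $\hat a_k$ be the mean of $\ell_{ij}$ over its training pairs. Robustness gives $|a_k-\hat a_k|\le\epsilon$, where $\epsilon=\epsilon(\mathbf s)$. Put
$$b_k^+=\min\{\hat a_k+\epsilon,\xi\},\qquad b_k^-=\max\{\hat a_k-\epsilon,0\}$$
on occupied cells, and $b_k^\pm=a_k$ elsewhere. Then $0\le b^-\le a\le b^+\le\xi$, so $Pb^-\le\mathcal L\le Pb^+$.

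We have $\hat P\hat a=U$ and $\mathcal L_{\rm emp}=(1-1/n)U$. It follows that
$$\hat Pb^-\ge\mathcal L_{\rm emp}-\epsilon,\qquad\hat Pb^+\le\min\{U+\epsilon,\xi\}\le\mathcal L_{\rm emp}+\epsilon+\xi/n.$$
The last step bounds the minimum by the convex combination with weights $1-1/n$ and $1/n$. Hence
$$|\mathcal L-\mathcal L_{\rm emp}|\le\epsilon+\xi/n+\max_\pm|Pb^\pm-\hat Pb^\pm|.$$
On occupied cells, $b^\pm$ are $1$-Lipschitz functions of $\hat a$. Thus $\operatorname{Var}_{\hat P}(b^\pm)\le\operatorname{Var}_{\hat P}(\hat a)\le V$. Part (a) now follows from Lemmas 11 and 12. Part (b) follows from Lemma 11 and Proposition 14 with $m=2$, since $28\cdot8<15^2$. ∎

### 6.2. Proofs of the Corollaries

**Proof of Corollary 5.** Let $p_k=\mu(C_k)$ and $\hat p_k=n_k/n$. In this proof $\Delta$ denotes their divergence. Proposition 14 with $m=1$ has $W=T/n$, so $\Delta\le r_1^2$ with probability at least $1-\delta$.

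If $C_k$ and $C_l$ are both occupied, let $b_{kl}$ be the mean training loss on $C_k\times C_l$, including pairs with $i=j$. Otherwise let it be the conditional expected loss. The entries lie in $[0,H]$ with $H=\xi+\epsilon$. Moreover, $|\mathcal L-p^\top bp|\le\epsilon$ and $\mathcal L_{\rm emp}=\hat p^\top b\hat p$. These facts remain true after replacing $b$ by $(b+b^\top)/2$, which we do. With $w=p-\hat p$,
$$p^\top bp-\hat p^\top b\hat p=2w^\top b\hat p+w^\top bw.$$

For occupied $C_k$, the entry $(b\hat p)_k$ is the mean of $\bar\ell_i$ over the examples in $C_k$. Lemma 11 thus gives $|w^\top b\hat p|\le2\sqrt{V_1\Delta}+2H\Delta$. Since $\sum_kw_k=0$, subtracting $H/2$ from all entries of $b$ gives $|w^\top bw|\le\frac H2\|w\|_1^2\le2H\Delta$. Adding these bounds proves the claim. ∎

**Proof of Corollary 8.** For a pair in $B_k$ we have $a_k\le\ell_{ij}+\epsilon$ if the pair satisfies (4.1), and $a_k\le\xi$ always. Therefore
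$$\hat Pa\le\min\{U+(1-\eta)\epsilon+\eta\xi,\ \xi\}\le\mathcal L_{\rm emp}+(1-\eta)\epsilon+\eta\xi+\xi/n.$$
Now use $\mathcal L=Pa\le\hat Pa+\xi\tau$ and Lemma 12. ∎

### 6.3. Proof of Theorem 6

We first reverse the two expectation bounds. The argument is a form of the randomization method for U-statistics (de la Peña and Giné, 1999).

**Lemma 15.** *For $m=2$, we have $\mathbb EJ\le68\,\mathbb E\tau+2/\sqrt n$ and $\mathbb EW\le12000\,\mathbb E\Delta+4/n$.*

**Proof.** Fix a cell and omit its index. Hoeffding's decomposition reads
$$\phi(z,z')-P=g(z)+g(z')+h(z,z'),$$
where $g(z)=\mathbb E_{z'}\phi(z,z')-P$ and $h$ has mean zero in each argument. Thus $X:=\hat P-P=X_1+X_2$, with $X_1=\frac2n\sum_ig(z_i)$ and $X_2=\frac1M\sum_{i\ne j}h(z_i,z_j)$.

Let $\psi$ be even and convex with $\psi(0)=0$. Let $\mathcal K$ be the set of bounded functions $\zeta$ of the sample with $\mathbb E\psi(\zeta)\le\mathbb E\psi(X)$. This set contains $X$. It is convex, symmetric, and closed under conditional expectation.

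Write $z_S=(z_i)_{i\in S}$. Averaging $\mathbb E[X\mid z_S]$ over all $S\subseteq[n]$ shows that $X_1/2+X_2/4\in\mathcal K$. Hence
$$X_2=2X-4(X_1/2+X_2/4)\in6\mathcal K.$$
For nonempty $S$ and $\theta=(|S|-1)/(n-1)\in[0,1]$,
$$X_S:=\frac1M\sum_{i,j\in S,\ i\ne j}(\phi(z_i,z_j)-P)=\mathbb E[\theta X+(1-\theta)X_2\mid z_S]\in6\mathcal K.$$
Also $X_\emptyset=0$. For a sign vector $\sigma$ and $S=\{i:\sigma_i=1\}$, the edges between $S$ and its complement cancel, and
$$\sum_i\sigma_i\big(q(i)-2P/n\big)=2(X_S-X_{S^c})\in24\mathcal K.$$

Let $\rho$ be the Euclidean distance from $q$ to the constant vectors, so that $\|q\|_2^2=\rho^2+4\hat P^2/n$. Average over $\sigma$ and apply the inequalities of Jensen and Khintchine. Since $24\sqrt2<34$,
$$\mathbb E\psi(\rho/34)\le\mathbb E\psi(X).\tag{6.4}$$
Taking $\psi(u)=|u|$ gives $\mathbb E\|q\|_2\le34\,\mathbb E|X|+2P/\sqrt n$. Summing over cells proves the first claim.

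Next take $\psi(u)=u^2/(2P+|u|)$, for which $\psi(X)\le2\Delta_k$. By (6.1), $\rho\le\sqrt2\hat P$. There are two cases.

* If $\hat P\ge P/2$, then $2P+\rho/34\le5\hat P$, so $\rho^2/\hat P\le5780\,\psi(\rho/34)$.
* If $\hat P<P/2$, then $\rho^2/\hat P\le2\hat P\le P\le12\Delta_k$.

By (6.4), $\mathbb E[\|q\|_2^2/\hat P]\le11572\,\mathbb E\Delta_k+4P/n$. Summing proves the second claim. ∎

**Proof of Theorem 6.** Let a model be a vector $f$ with entries in $[0,1]$, whose loss on $B_k$ is $f_k$. Every algorithm for this model class is $(\mathcal B,0)$-robust and satisfies $\mathcal L-\mathcal L_{\rm emp}\ge Pf-\hat Pf$.

(a) Output $f_k=\mathbb I[P_k>\hat P_k]$, so that $Pf-\hat Pf=\tau$. The variable $J/68-\tau$ has mean at most $1/(34\sqrt n)$ by Lemma 15. Replacing one example changes it by at most $3/n$. McDiarmid's inequality gives the claim.

(b) Output $f_k=P_k/(P_k+\hat P_k)$. Then
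$$Pf-\hat Pf=\Delta,\qquad V\le\sum_k\hat P_k(f_k-\tfrac12)^2\le\Delta/2.$$
It therefore suffices to show that $r_-\le\sqrt\Delta/2$.

Let $t=\ln(2/\delta)$ and $w=\mathbb EW$, and take $Y$ and $v$ from Step 4 above with $m=2$. By Lemma 13, with probability at least $1-\delta$,
$$Y\ge\mathbb EY-2\sqrt{2vt\,\mathbb EY},\qquad W\le(\sqrt w+\sqrt{vt})^2.$$
Recall that $\mathbb EY\le5w/4$ and $t\ge\ln2$. On this event, for absolute constants $C_1,C_2,C_3$,
$$\Delta=Y-\frac W4\ge\mathbb E\Delta-C_1\Big(\sqrt{\frac{wt}n}+\frac tn\Big)\ge\frac w{24000}-\frac{C_2t}n\ge\frac W{48000}-\frac{C_3t}n.$$
The second inequality uses Lemma 15 and the AM–GM inequality. The third uses $W\le2w+2vt$. Since $W=4D/n$, the claim follows. ∎

### 6.4. Proofs for Section 5

**Proof of Proposition 9.** Fix a cell and write $\phi_{ij}=\phi(z_i,z_j)$. The density bound gives $\mathbb E_{z'}\phi(z,z')\le\kappa N^{-d}$ for every $z$. Let $S=\sum_{i\ne j}\phi_{ij}$, and let $S_l\le S$ be the same sum over $i,j\ne l$. Expanding the squared degrees and using $\phi_{ij}^2\le\phi_{ij}$,
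$$\frac{\|\deg\|_2^2}{\|\deg\|_1}\le1+\sum_l\frac1{S_l}\sum_{i\ne j;\ i,j\ne l}\phi_{ij}\phi_{il}.$$
Integrating the $l$-th term over $z_l$ bounds its expectation by $\kappa N^{-d}$. There are at most $2(2N)^d$ cells, so
$$\mathbb ED\le\frac{2(2N)^d(1+n\kappa N^{-d})}{n-1}\le2^{d+2}(\kappa+N^d/n).$$
For the stated $N$ and $d\ge2$, (4.2) gives $\mathbb EJ\le C_{d,\kappa}\,n^{-2/(d+2)}$. Markov's inequality and $\epsilon(\mathbf s)=\Lambda(\mathbf s)/N$ finish the proof. ∎

**Proof of Proposition 10.** Apply (4.1) with $i=j$. It shows that every occupied set $C_k$ has $\|\cdot\|_\infty$-diameter at most $\epsilon(\mathbf s)/c_0$. Also $\xi\ge\mathcal L\ge c_0/3$.

Fix an integer $1\le N\le n^{1/(d+1)}$ and divide $[0,1)^d$ into $N^d$ equal cubes. With probability at least $1-n\exp(-n^{1/(d+1)})$, each cube contains an example. On this event, if $\epsilon(\mathbf s)<c_0/N$, then each occupied set meets at most $2^d$ cubes. Hence
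$$\epsilon(\mathbf s)\ge c_0/N\quad\text{or}\quad T\ge(N/2)^d.$$
The choices $N=\lfloor n^{1/(d+2)}\rfloor$ and $N=\lfloor n^{1/(d+1)}\rfloor$ give the two claims. ∎

## 7. Conclusion

For any fixed partition of the pair space, the degree sequences of the training pairs determine the worst-case statistical error of robust algorithms, up to constants and confidence terms. The resulting bounds imply the main theorem of Wu et al. (2025), adapt to the variance of the loss, and can double the exponent of the rate for losses of input differences. We have not optimized the constant in the confidence term of Theorem 2(b) or the factor $m^3$ in Proposition 14. Partitions of the pair space that are learned from the training sample remain outside our analysis.
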